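# A log log Scaling Law for Peer-Trained MOOC Assessments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer-grading alone mis-grades a constant fraction of a large class. Shah et al. showed that a machine can remove this error floor if it can cluster the submissions. This leaves a general question open. Given an arbitrary auto-grader that works well when trained on expert grades, how many unreliable peer-grades does it take to do as well? Majority voting replaces each expert grade with a logarithmic number of peer-grades.

We show that a doubly logarithmic number suffices. If an auto-grader reaches error rate $\epsilon\ge 1/n$ from expert grades on $n$ random submissions, at most half of the class, then $O(n\log\log(1/\epsilon))$ adaptively requested peer-grades reach error rate $O(\epsilon)$. We assume nothing about the model or capacity of the auto-grader, or about its tolerance to noise. In a class of $d$ students, $O(\log\log d)$ grades per student match any auto-grader for which an instructor has graded 99% of the class, up to a vanishing expected number of students. Without adaptivity, order $\log d$ grades per student can be necessary.

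The result applies to any binary labeling problem. In particular, it converts a decoder for random erasures into a decoder for noisy queries for every binary code, linear or not. The guarantee concerns the number of grades, and our algorithm is not computationally efficient.

## INTRODUCTION

We study how much human effort it takes to train an auto-grader when the only graders available are students.

Shah, Bradley, Balakrishnan, Parekh, Ramchandran and Wainwright [15] analyzed the scaling of assessment in Massive Open Online Courses (MOOCs). They proved that if each of $d$ students grades a constant number of submissions, then peer-grading errs on a constant fraction of the class. They also proved that this fraction vanishes if a machine can group the submissions into equally graded clusters of logarithmic size, and they suggested an extension to regression models. Their broader proposal was to let a machine supply structure and let peers supply labels.

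An auto-grader need not resemble a clustering or a low-dimensional regression. Often the only thing known about it is its held-out error: after training on correct grades for a random part of the class, it makes few mistakes on the rest. Such a system may be useless once a single training grade is wrong. The standard remedy is to take a majority of $\Theta(\log d)$ peer-grades for every training example. For computing general functions from noisy queries, this logarithmic cost cannot be avoided [5, 6, 7].

Smaller overheads are known under structural assumptions. Classical bounds for learning with label noise use the size or VC dimension of a hypothesis class [1, 12]. The closest work to ours is by Awasthi, Blum, Haghtalab and Mansour [2], extended in [17]. They learn efficiently from a crowd with constant overhead relative to the distribution-free PAC sample bound. Their method uses boosting, so it needs a learner that also succeeds on reweighted data. It does not compete with a learner that does well only on the data at hand. In coding theory, Samorodnitsky [13] and Hązła, Samorodnitsky and Sberlo [8] deduce resilience to random errors from resilience to random erasures. Their decoding results are for linear codes with large minimum distance.

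Our main contribution is an overhead of $O(\log\log(1/\epsilon))$ for *every* auto-grader and *every* assignment of true grades, where $\epsilon$ is the target error rate. To our knowledge, no sub-logarithmic overhead was known in this generality. One consequence is that with $k$ grades per student, the error in excess of the auto-grader's own falls doubly exponentially in $k$.

We also show that adaptivity is essential. This contrasts with standalone peer-grading and crowdsourcing, where adaptive assignment does not change the scaling law [9, 15].

## SCALING ANALYSIS OF PEER-TRAINED AUTO-GRADING

There are $d$ submissions, with true pass/fail grades $x\in\{0,1\}^d$. The vector $x$ is unknown and arbitrary. We identify binary vectors with subsets of $[d]$, so $x\oplus v$ is the set on which $x$ and $v$ differ. A *$\theta$-random set* contains each element independently with probability $\theta$. Logarithms are natural.

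A grading algorithm requests peer-grades one at a time. It may choose submissions adaptively and may return to the same submission. We assume that **each peer-grade is wrong with probability at most $q$, conditionally on the past**, for a known $q\in(0,1/2)$. This covers both grader models of [15]. A budget of $kd$ requests corresponds to a workload of $k$ per student. We write $\rho=q/(1-q)$. Constants hidden by $O(\cdot)$ depend only on $q$.

An *auto-grader* receives a held-out set $S\subseteq[d]$ and grades for the submissions outside $S$, and predicts the grades in $S$. It may be randomized and may use the content of the submissions in any way. Its *held-out error* is

$$\mathrm{err}_\delta(x)=\mathbb E\big[\text{number of wrong predictions in }S\big],$$

where $S$ is $\delta$-random and the supplied grades are the true ones. This is the number of students mis-graded when an infallible instructor grades a $1-\delta$ fraction of the class and the machine grades the rest. Our algorithms know the auto-grader but receive no instructor grades.

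THEOREM 1. *Fix any auto-grader, a held-out rate $\delta\in(0,1/2]$ and a tolerance $m\in[1,d]$, and put $\lambda=\log(16d/m)$. There is an algorithm that never requests more than*

$$O\big(d\,\log(1/\delta)\,\log\log(16d/m)\big)$$

*peer-grades and that, for every $x$, mis-grades at most*

$$\frac{\mathrm{err}_\delta(x)+m}{\lambda}$$

*students in expectation.*

For $m=1$ and fixed $\delta$, a workload of $O(\log\log d)$ therefore matches the instructor-trained system. If that system makes $O(1)$ mistakes, then the peers grade the *entire class* correctly with probability tending to one.

The theorem also describes constant workloads. Taking $\delta=1/2$ and solving for $m$ shows that, for all $k$ above a constant, the expected fraction of students mis-graded can be made at most

$$\frac{\mathrm{err}_{1/2}(x)+1}{d}+\exp(-e^{ck}),$$

where $c>0$ depends only on $q$.

An auto-grader may need far fewer than $d/2$ training examples. The next theorem shows that the number of peer-grades then scales with the size of the training set.

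THEOREM 2. *Fix any auto-grader, a training rate $p\in(0,1/2]$ and a tolerance $m\in[1/p,d]$. Let $n=pd$ be the expected number of expert grades used in training. There is an algorithm that never requests more than*

$$O\big(n\log\log(16d/m)\big)$$

*peer-grades and that, for every $x$, mis-grades $O(\mathrm{err}_{1-p}(x)+m)$ students in expectation.*

Setting $m=\epsilon d$ gives the statement in the abstract. The theorem also gives a general form of the dimensionality-reduction principle of [15]. Whenever the machine can learn from $d/\log\log d$ expert grades, a constant peer workload reproduces its error up to a constant factor and $O(\log\log d)$ additional students.

We next give two lower bounds. The first is a standard quantitative form of the error floor in [15].

THEOREM 3. *Suppose that peer-grades are wrong independently with probability exactly $q$, and that at most $kd$ are requested.*

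*(a) Every algorithm mis-grades at least $d\rho^k/2$ students in expectation for some $x$.*

*(b) Let $d$ be the square of a prime that is at least 5. There are a set $\mathcal F\subseteq\{0,1\}^d$ and an auto-grader with $\mathrm{err}_{1/4}(x)\le3$ for all $x\in\mathcal F$, such that the following holds. If $k\le \log d/(16\log(1/\rho))$, then every non-adaptive algorithm mis-grades at least $\sqrt d/4$ students in expectation for some $x\in\mathcal F$.*

Since $\mathrm{err}_\delta(x)\le\delta d$ always holds, part (a) with $m=\delta d$ shows that a workload of order $\log(1/\delta)$ is needed in Theorem 1. Part (b) separates adaptive from non-adaptive grading exponentially. On $\mathcal F$, Theorem 1 grades everyone correctly with high probability at workload $O(\log\log d)$, while a fixed assignment needs workload $\Omega(\log d)$ to get below $\sqrt d/4$ errors.

REMARK 1. *An erasure decoder is an auto-grader. Take any binary code of length $d$ whose codewords can each be recovered from $\delta$-random erasures with failure probability $O(1/d)$, for a fixed $\delta\le 1/2$. By Theorem 1, it can be decoded from $O(d\log\log d)$ adaptive noisy reads with failure probability $O(1/\log d)$. Neither linearity nor a distance condition is required.*

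## BEATING MAJORITY VOTING VIA ADAPTIVE REGRADING

The algorithm behind Theorem 1 keeps provisional grades $v$ and repeatedly halves the error set $D=x\oplus v$. In each round it looks for a few errors at random, and then uses the auto-grader to turn them into a short list that contains most of the others.

### Tests

An *$(a,b)$-test* of submission $i$ requests peer-grades until one of two things happens:

- If agreements with $v_i$ outnumber disagreements by $a$, the test *confirms* $v_i$.
- If disagreements outnumber agreements by $b$, the test *rejects* $v_i$.

A $(1,b)$-test is cheap on a correct grade, rarely rejects a correct grade, and rejects a wrong grade with constant probability. Asymmetric tests of this kind are standard in noisy computation, and one serves as the filter in [2].

### Short lists

We first replace the auto-grader by a distribution $\mu$ on $\{0,1\}^d$, with full support, whose conditional distributions predict about as well (Lemma 1 in the appendix). Given $v$, we generate a guess $E$ of the error set as follows. Draw a $(\delta/2)$-random set $W$, draw $y$ from $\mu$ conditioned to agree with $v$ outside $W$, and put $E=y\oplus v$. Let $P_v$ be the law of $E$.

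Suppose that $|D|\le s$. With probability at least $(\delta/2)^s$, the set $W$ contains every error, and then the machine has been given only correct grades. So for fixed $\delta$ and a good auto-grader, $P_v(D)\ge e^{-O(s)}$. A blind guess would succeed with probability only about $(s/d)^s$. The algorithm exploits the factor $\log(d/s)$ between these exponents.

Put $\sigma=s/d$, and for $T\subseteq[d]$ define

$$g(T)=\mathbb E_{E\sim P_v}\big[\mathbf 1\{|E|\le s\}\,\sigma^{|T\setminus E|}\big],$$

$$K(T)=T\cup\{i\notin T:\ g(T\cup\{i\})\ge\sqrt\sigma\,g(T)\}.$$

The function $g$ is positive, non-increasing and at most 1. Summing inside the expectation gives $\sum_{i\notin T}g(T\cup\{i\})\le(s+\sigma d)g(T)=2s\,g(T)$. Hence

$$|K(T)|\le|T|+2\sqrt\sigma\,d. \tag{1}$$

The *list of a set $A$ at scale $s$* is built greedily. Start with $T=\emptyset$, and while $A\not\subseteq K(T)$, add the first element of $A\setminus K(T)$ to $T$. Return $K(T)$ if $|T|\le s$, and the empty set otherwise. This construction adapts the fingerprints and containers of [3, 10, 14]. Its analysis uses a sample-compression union bound in the manner of [11].

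### The algorithm

Set

$$L=\log(2/\delta),\qquad \kappa=(1-\rho)/16,\qquad C_0=6\kappa^{-1}\log(1/\kappa),$$

$$\sigma_j=2^{-j},\qquad s_j=\sigma_jd,\qquad \Lambda_j=j\log2,\qquad p_j=C_0L/\Lambda_j.$$

Let $j_0$ be the least integer with $\Lambda_{j_0}\ge C_0L+\log\lambda$, and let $j_1$ be the least integer $j\ge j_0$ with $s_j\le m$. Let $b_j$, $a_*$ and $b_*$ be the least integers satisfying

$$\rho^{b_j}\le\sigma_j^3,\qquad \rho^{a_*}\le\frac1{50\lambda^3},\qquad \rho^{b_*}\le\frac m{4\lambda d}.$$

**Algorithm 1** Peer-grading with an arbitrary auto-grader

- Set $v=0$. Give every submission a $(b_{j_0},b_{j_0})$-test, and flip the rejected grades.
- For $j=j_0,\dots,j_1-1$:
  - *Probe.* Give a $(1,b_j)$-test to each member of a fresh $p_j$-random set $\Pi_j$. Let $A$ be the set of rejections. Leave $v$ unchanged.
  - *Regrade.* Give a $(b_j,b_j)$-test to each member of the list of $A$ at scale $s_j$, and flip the rejected grades.
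- Give every submission an $(a_*,b_*)$-test, flip the rejected grades, and output $v$.

The bound (1) on the lists shrinks geometrically with $j$, so regrading costs $O(d)$ in total. The probes of round $j$ cost $O(dL/j)$, and there are $O(\log(d/m))$ rounds. This harmonic sum produces the double logarithm.

## CONCLUSIONS

Whatever an auto-grader can achieve from expert grades on random submissions can be achieved from peer-grades at a doubly logarithmic overhead. The hybrid approach of [15] therefore needs neither clusters nor a low-dimensional model. It needs only a small held-out error, provided that regrading is adaptive.

Two questions remain. We have not shown that the double logarithm is necessary, and a constant overhead may be possible. Also, computing $\mu$ and the lists can take exponential time. It would be useful to know which auto-graders admit an efficient implementation.

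## APPENDIX: PROOFS

We prove the three theorems in order, without optimizing constants.

### PROOF OF THEOREM 1.

We first show that the errors always stay inside one sparse random set. This lets us bound $P_v(D)$ from below even though $v$ is built adaptively. We then show that a round halves the errors, sum over the rounds, and bound the number of requests. Until the last step, the algorithm runs without a cap on requests.

Write $\mathrm{err}=\mathrm{err}_\delta(x)$. We have $L>1$ and $\log\lambda>1$. For $j\ge j_0$ we have $p_j\le1$ and $\Lambda_j\ge6L>4$. For $j_0\le j<j_1$ we have $\Lambda_j<\lambda$ and $j<2\lambda$.

**Step 1: Replacing the auto-grader.** Holding out fewer grades can make an arbitrary auto-grader worse. We remove this difficulty by passing to a distribution $\mu$. Define

$$\ell_x(S)=\log\frac{\mu\{y:\ y=x\text{ outside }S\}}{\mu(x)}.$$

This quantity is nonnegative and non-decreasing in $S$.

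LEMMA 1. *There is a distribution $\mu$ with full support such that, for $\delta$-random $S$ and every $x$,*
$$\mathbb E\,\ell_x(S)\le\lambda\,(\mathrm{err}_\delta(x)+m).$$

*Proof.* Run the auto-grader and flip each of its predictions independently with probability $e^{-\lambda}=m/(16d)$. Let $Q(x\mid S,x_{S^c})$ be the probability that the result agrees with $x$ on $S$, and put $c(x)=\mathbb E_S\log(1/Q(x\mid S,x_{S^c}))$. Jensen's inequality over the auto-grader's coins gives

$$c(x)\le\lambda\,\mathrm{err}_\delta(x)+2de^{-\lambda}=\lambda\,\mathrm{err}_\delta(x)+m/8.$$

For a real vector $u$ indexed by $\{0,1\}^d$, let

$$f_x(u)=\mathbb E_S\log\sum_{y=x\text{ outside }S}e^{u_y-u_x}.$$

This is convex in $u$. Let $\pi$ be any distribution on $\{0,1\}^d$, and take $u=\log\pi$, letting the coordinates outside the support tend to $-\infty$. Then $\sum_x\pi(x)f_x(u)$ tends to the conditional entropy $H(X\mid S,X_{S^c})$, where $X\sim\pi$. By Gibbs' inequality this entropy is at most $\sum_x\pi(x)c(x)$. Therefore

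$$\sup_\pi\inf_u\sum_x\pi(x)\big(f_x(u)-c(x)\big)\le0.$$

Sion's theorem [16] allows the supremum and infimum of a continuous concave-convex function to be exchanged when both domains are convex and one is compact. Here the simplex of distributions is compact. Hence some $u$ satisfies $f_x(u)\le c(x)+1$ for all $x$. Take $\mu\propto e^u$ and use $m/8+1\le\lambda m$. □

**Step 2: Confining the errors.** Attach a sequence of independent uniform variables on $[0,1]$ to every test that might be performed. Generate the $t$-th grade of a test by making it wrong exactly when the $t$-th variable is below its conditional error probability. This realizes any permitted behavior of the graders.

Call a variable a *slip* if it is below $q$. Every wrong grade comes from a slip. The *height* of a test is the maximum, over all prefixes of its sequence including the empty one, of the number of slips minus the number of non-slips. It is defined whether or not the test is performed. The heights are independent, and those of a round are independent of all earlier rounds. By the gambler's-ruin formula,

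$$\Pr(\text{height}\ge b)=\rho^b.$$

An $(a,b)$-test rejects a correct grade only if its height is at least $b$. It confirms a wrong grade only if its height is at least $a$.

Let $Z$ contain each $i$ whose initial test has height at least $b_{j_0}$, or whose regrading test in some round $j$ has height at least $b_j$. Until the final pass, **the error set is always contained in $Z$**. The elements of $[d]$ belong to $Z$ independently, each with probability at most

$$\sigma_{j_0}^3+\sum_{j\ge j_0}\sigma_j^3\le\sigma_{j_0}\le\frac{\delta}{2\lambda}. \tag{2}$$

Let $W$ be an independent $(\delta/2)$-random set, and define the random variable $Y=\mathbb E_W\,\ell_x(W\cup Z)$. The set $W\cup Z$ is $\theta$-random for some $\theta\le\delta$. Monotonicity and Lemma 1 give

$$\mathbb EY\le\lambda(\mathrm{err}+m). \tag{3}$$

Now take any $v$ with $D=x\oplus v\subseteq Z$. The event $W\supseteq D$ has probability $e^{-L|D|}$. On this event $v$ agrees with $x$ outside $W$, and the conditional law of $W$ is the unconditional law of $W\cup D$. By monotonicity and Jensen's inequality,

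$$P_v(D)=e^{-L|D|}\,\mathbb E_We^{-\ell_x(W\cup D)}\ge e^{-L|D|-Y}. \tag{4}$$

**Step 3: One round.** Fix a round and drop its index. If $J$ is binomial with at most $d$ trials and success probability at most $\sigma^3$, then

$$\Pr\Big(J\ge\frac s{4\Lambda}\Big)\le(4e\Lambda\sigma^2)^{s/(4\Lambda)}\le e^{-s/4},\qquad \mathbb E\big[J\,\mathbf 1\{J\ge s/4\}\big]\le4. \tag{5}$$

The first bound is the Chernoff bound together with $4e\Lambda\sigma\le1$, which holds for $\Lambda\ge4$. The second follows by Cauchy–Schwarz, since $\mathbb EJ^2\le(s+1)^2$ and $(s+1)e^{-s/8}\le4$.

LEMMA 2. *Condition on the history before a round, and suppose that $|D|\le s$ and $P_v(D)\ge e^{-2Ls}$. Then the round leaves at most $s/2$ errors, except with probability $3e^{-s/\Lambda}$.*

*Proof.* Let $B$ be the set of $i\notin D$ whose probing test has height at least $b$. By (5), $|B|<s/(4\Lambda)$ except with probability $e^{-s/4}$. Condition on such a $B$ and put $U=D\cup B$. Then $|U|\le2s$ and $A\subseteq\Pi\cap U$.

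Let $T$ be the final set in the greedy construction. Each addition multiplies $g$ by less than $\sqrt\sigma$, and $T\subseteq U$. Hence

$$e^{-\Lambda|T|/2}\ge g(T)\ge g(U)\ge P_v(D)\,\sigma^{|B|}\ge e^{-3Ls}.$$

It follows that $|T|\le r:=6Ls/\Lambda\le s$. In particular the returned list is $K(T)$, and it contains $A$.

Let $R$ be the set of $i\in D\cap\Pi$ whose probing test has height zero. Then $R\subseteq A$. Under our conditioning, $R$ is a $p(1-\rho)$-random subset of $D$.

Call a fixed set $T'\subseteq U$ *bad* if $|T'|\le r$ and $|D\setminus K(T')|>s/4$. The map $K(\cdot)$ is determined before the round. The event $T=T'$ requires both that $T'\subseteq\Pi$ and that $R$ avoid $D\setminus K(T')$. These conditions involve disjoint sets of submissions, because $T'\subseteq K(T')$. For bad $T'$ we therefore have

$$\Pr(T=T')\le p^{|T'|}e^{-p(1-\rho)s/4}=p^{|T'|}e^{-4\kappa ps}.$$

Moreover,

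$$\sum_{T'\subseteq U,\ |T'|\le r}p^{|T'|}\le\kappa^{-r}(1+\kappa p)^{|U|}\le\kappa^{-r}e^{2\kappa ps}.$$

The choice of $C_0$ gives $\kappa ps=r\log(1/\kappa)\ge s/\Lambda$. So $T$ is bad with probability at most $e^{-\kappa ps}\le e^{-s/\Lambda}$.

After regrading, every error either lies in $D\setminus K(T)$ or has a regrading test of height at least $b$. By (5), there are fewer than $s/4$ of the latter except with probability $e^{-s/4}$. The three failure probabilities sum to at most $3e^{-s/\Lambda}$. □

**Step 4: Summing over the rounds.** Let $D_j$ be the error set before round $j$, so that $D_{j_1}$ is the error set before the final pass. Let $J_j$ count the submissions whose regrading test in round $j$ has height at least $b_j$. Let $J_{\rm in}$ be the corresponding count for the initial tests. Then

$$|D_{j_0}|\le J_{\rm in},\qquad |D_{j+1}|\le|D_j|+J_j.$$

Put

$$G=J_{\rm in}\mathbf 1\{J_{\rm in}\ge s_{j_0}/4\}+\sum_{j=j_0}^{j_1-1}J_j\mathbf 1\{J_j\ge s_j/4\}.$$

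By (5), $\mathbb EG\le4(2\lambda+1)$. Also $\sum_{j'\ge j}J_{j'}\le s_j/2+G$ for every $j$. Let $F_j$ be the event that the hypotheses of Lemma 2 hold in round $j$ but its conclusion fails.

Consider the largest $j\in[j_0,j_1]$ with $|D_j|\le s_j$.

- If there is no such $j$, then $s_{j_0}<|D_{j_0}|\le G$, and so $|D_{j_1}|\le3G$.
- If $j=j_1$, then $|D_{j_1}|\le m$.
- Otherwise $|D_{j_1}|\le2s_j+G$, and round $j$ left more than $s_j/2$ errors. By (4), either $Y>s_j$ or $F_j$ occurs.

In every case,

$$|D_{j_1}|\le m+2Y+3G+2\sum_js_j\mathbf 1_{F_j}.$$

Lemma 2 gives $s_j\Pr(F_j)\le3s_je^{-s_j/\Lambda_j}\le3\lambda$. Using (3), $m\ge1$ and $\lambda\ge\log16$, we obtain

$$\mathbb E|D_{j_1}|\le m+2\lambda(\mathrm{err}+m)+12(2\lambda+1)+12\lambda^2\le25\lambda^2(\mathrm{err}+m).$$

The expected number of errors after the final pass is therefore at most

$$\rho^{a_*}\,\mathbb E|D_{j_1}|+d\rho^{b_*}\le\frac{\mathrm{err}+m}{2\lambda}+\frac m{4\lambda}. \tag{6}$$

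**Step 5: The number of requests.** Define the *lead* as the number of correct peer-grades received so far minus the number of wrong ones. An $(a,b)$-test, finished or not, contributes at most $a$ to the lead if $v_i$ is correct, and at most $b$ otherwise.

The initial tests contribute at most $db_{j_0}=O(d(L+\log\lambda))$. By (1), the regrading tests contribute at most $\sum_j3\sqrt{\sigma_j}\,d\,b_j=O(d)$. The probes and the final pass contribute at most $da_*+\sum_iM_i$, where

$$M_i=b_*\mathbf 1\{i\in Z\}+\sum_{j=j_0}^{j_1-1}\mathbf 1\{i\in\Pi_j\}\big(1+b_j\mathbf 1\{i\in Z\}\big).$$

In this expression $b_*$ and the $b_j$ are $O(\lambda)$. The variables $M_i$ are independent and bounded by $O(\lambda^2)$. The sets $\Pi_j$ are independent of $Z$, so (2) gives

$$\mathbb EM_i=O\Big(1+\sum_jp_j\Big)=O\Big(1+L\sum_{1\le j<2\lambda}\frac1j\Big)=O(L\log\lambda).$$

Also $a_*=O(\log\lambda)$. By Hoeffding's inequality, $\sum_iM_i$ exceeds its mean by $d$ with probability at most $\exp(-\Omega(d/\lambda^4))$. Outside this event, the lead never exceeds a deterministic bound $M=O(dL\log\lambda)$, where we may take $M\ge d$.

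Let $N=\lceil2M/(1-2q)\rceil$. Each peer-grade changes the lead by $\pm1$, with conditional mean at least $1-2q$. If the run ends before $N$ requests, pad it with correct grades. By the Azuma–Hoeffding inequality, the lead after $N$ grades is at most $M$ with probability at most $\exp(-(1-2q)^2N/8)$. So the algorithm needs more than $N$ requests with probability at most

$$\exp(-\Omega(d/\lambda^4))+\exp(-\Omega(d)).$$

Since $\lambda\le\log(16d)$, this is at most $1/(4\lambda d)$ once $d$ exceeds a constant depending only on $q$. Stopping after $N$ requests then adds at most $1/(4\lambda)\le m/(4\lambda)$ to (6), which proves the theorem for such $d$. For the remaining bounded values of $d$, a majority of a constant number of grades per submission has expected error at most $1/\lambda$. □

### PROOF OF THEOREM 2.

We use Theorem 1 to grade a small random pool almost perfectly. We then train the auto-grader on each possible correction of these grades, and choose among the results with fresh peer-grades. The last step is a standard penalized selection argument in the style of [4].

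Write $\mathrm{err}=\mathrm{err}_{1-p}(x)$ and $\lambda=\log(16d/m)$. Note that $n\ge d/m\ge1$.

Draw a $2p$-random pool $V$, and call it *good* if $n\le|V|\le3n$. By Chebyshev's inequality, it fails to be good with probability at most $2/n\le2m/d$. In that case output anything. This contributes at most $2m$ to the expected error.

The auto-grader induces one on $V$: train on the part of $V$ that is not held out, and report the predictions inside $V$. Let $\mathrm{err}^V$ be its held-out error at rate $1/2$. Averaged over $V$, the training set is $p$-random in $[d]$. Given the training set, each other submission belongs to $V$ with probability $p/(1-p)\le2p$, independently of the predictions. Thus $\mathbb E\,\mathrm{err}^V\le2p\,\mathrm{err}$.

On a good pool, apply Theorem 1 with $\delta=1/2$ and tolerance $m|V|/d\in[1,|V|]$. The value of $\lambda$ is unchanged. This uses $O(n\log\lambda)$ requests and returns grades $v$ on $V$ whose error set $D$ satisfies

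$$\mathbb E\big[\lambda|D|\,\mathbf 1_{\rm good}\big]\le2p\,\mathrm{err}+3pm. \tag{7}$$

Draw a fresh $(1/2)$-random subset $R$ of $V$, and draw and fix the auto-grader's coins. For $E\subseteq R$, let $h_E\in\{0,1\}^d$ consist of the grades $v\oplus E$ on $R$ and the auto-grader's predictions from them elsewhere. Put $\epsilon_E=|h_E\oplus x|/d$. The choice $E^*=D\cap R$ supplies the true grades, and $R$ is unconditionally $p$-random. Hence

$$\mathbb E\big[d\,\epsilon_{E^*}\mathbf 1_{\rm good}\big]\le\mathrm{err}. \tag{8}$$

Request one peer-grade for each of $n'=\lceil n\rceil$ submissions drawn independently and uniformly from $[d]$. Let $N(h)$ count the disagreements between these grades and $h$. With $t=\frac12\log(1/\rho)$, output $h_{\hat E}$, where $\hat E$ minimizes $tN(h_E)+\lambda|E|$.

Condition on everything before these last requests, and put $c=1-2\sqrt{q(1-q)}>0$. At a sampled submission where $h_E$ is wrong, the factor contributed to $e^{-t(N(h_E)-N(x))}$ has conditional mean at most $(1-q)e^{-t}+qe^t=1-c$. Elsewhere the factor is 1. It follows that $\mathbb E\,e^{-t(N(h_E)-N(x))}\le e^{-cn'\epsilon_E}$, and so

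$$\mathbb E\sum_{E\subseteq R}\exp\big(cn'\epsilon_E-t(N(h_E)-N(x))-\lambda|E|\big)\le(1+e^{-\lambda})^{3n}\le e^{pm}.$$

Keep only the term $E=\hat E$ and apply Jensen's inequality. By the minimality of $\hat E$,

$$cn'\,\mathbb E\epsilon_{\hat E}\le pm+\mathbb E\big[t(N(h_{E^*})-N(x))\big]+\lambda|E^*|\le pm+tn'\epsilon_{E^*}+\lambda|D|.$$

Multiply by $d/(cn')$, use $d/n'\le1/p$, and average using (7) and (8). Including the pools that are not good, the expected number of errors is at most

$$\frac{(t+2)\,\mathrm{err}+4m}{c}+2m.\qquad\square$$

### PROOF OF THEOREM 3.

In both parts we bound the average error under a prior, so we may fix the algorithm's coins.

(a) Let $x$ be uniform on $\{0,1\}^d$. Let $\Pr_x(\tau)$ be the probability of a transcript $\tau$, and let $n_i(\tau)$ be its number of requests for submission $i$. Then $\Pr_{x\oplus\{i\}}(\tau)\ge\rho^{n_i(\tau)}\Pr_x(\tau)$. On each transcript, the output for $i$ is wrong under one of $x$ and $x\oplus\{i\}$. The expected number of errors is therefore at least

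$$\frac12\sum_i\mathbb E_x\sum_\tau\min\big\{\Pr\nolimits_x(\tau),\Pr\nolimits_{x\oplus\{i\}}(\tau)\big\}\ge\frac12\,\mathbb E\sum_i\rho^{n_i}\ge\frac d2\rho^k.$$

The last step uses convexity and $\sum_in_i\le kd$.

(b) Write $d=\Delta^2$ and index the submissions by $\mathbb F_\Delta^2$. Let $\mathcal F$ consist of the graphs of the polynomials of degree less than $\Delta/2$. Each member has $\Delta$ ones, and distinct members differ in more than $\Delta$ places. Also $\log|\mathcal F|\ge(\Delta/2)\log\Delta$.

The auto-grader interpolates if the visible ones determine a unique such polynomial, and otherwise predicts zero. For $x\in\mathcal F$, it succeeds whenever at least $\Delta/2$ ones are visible. By Hoeffding's inequality,

$$\mathrm{err}_{1/4}(x)\le\Delta e^{-\Delta/8}\le3.$$

Now let $x$ be uniform on $\mathcal F$, and suppose that submission $i$ receives a fixed number $n_i$ of peer-grades. The mutual information between $x$ and the transcript is at most the average Kullback–Leibler divergence of $\Pr_x$ from $\Pr_0$. Since $\Pr(x_i=1)=1/\Delta$, this average equals

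$$\sum_i\frac{n_i}{\Delta}(1-2q)\log(1/\rho)\le k\Delta\log(1/\rho)\le\frac\Delta8\log\Delta.$$

By Fano's inequality, any attempt to identify $x$ fails with probability at least

$$1-\frac14-\frac{\log2}{(\Delta/2)\log\Delta}\ge\frac12.$$

An output with fewer than $\Delta/2$ errors identifies $x$ as the nearest member of $\mathcal F$. The expected number of errors is therefore at least $\Delta/4$. □
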